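# Learning Non-Deterministically Generated Strings When the Coin Is Only a Collective

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koppel (1991) showed that a generator which computes some of its bits and tosses a coin for the rest can be learned in the limit, provided that a time bound is known and the tosses are incompressible. This article asks how far the second assumption can be weakened. We give an algorithm which needs only that every partially computable rule for guessing the tosses accumulate errors at a known computable rate, however slow. In particular it succeeds on every Mises–Wald–Church stochastic string of tosses. Lower bounds for polynomial-time generators show that the rate must be known, that computable randomness of the tosses is not enough, and that no learner which reacts to every perfect polynomial-time pattern can succeed on all stochastic strings. The method also gives, for any effective list of probability forecasters, a deterministic forecaster which is calibrated, in Dawid's sense, on every string on which some member of the list is calibrated.

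**Keywords.** Prediction, learning in the limit, collectives, Baire category, calibration

## 1. Introduction

Koppel (1991) imagines a native speaker who is asked, sentence after sentence, what is grammatical. When the native knows the answer he gives it. When he does not, he secretly tosses a coin. The learner must eventually predict both the answers which the native knows and the occasions on which he will guess. Koppel's algorithm does this by compression, and it works because a string of fair tosses cannot be compressed.

Suppose now that the native has no coin and guesses by whim. His whims may be highly compressible, and they need not follow any probability distribution. All we know is that nobody can outguess him: a mechanical observer who tries to anticipate his whims, on occasions of the observer's choosing, is wrong half of the time. This is von Mises' (1919) notion of a collective. Can we still learn what the native knows?

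There is reason to doubt it. Ville (1939) constructed collectives which fail ordinary statistical tests. Moreover, each observer may enjoy an arbitrarily long run of luck before his errors catch up with him, and there are infinitely many observers. So the learner may forever be meeting new regularities, each very well confirmed and each spurious. We will prove that this does defeat every learner which can be relied upon to react to a perfect pattern. Nevertheless we will give an algorithm which succeeds, even if the observers are wrong far less than half of the time.

Earlier work approaches the question from two sides. Bayesian mixtures converge to the true conditional probabilities with probability 1 (Blackwell & Dubins, 1962; Solomonoff, 1978), and suitable mixtures do so on every Martin-Löf random string (Vovk, 1987; Hutter & Muchnik, 2007). Rounding their forecasts already answers Koppel's closing question about a coin of known bias, and we claim no credit for that. These results do not cover all collectives.

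On the frequency side, Dawid (1985, Theorem 7.1) proved that two computable forecasters which are computably calibrated on the same string agree in the limit. That theorem says that there is only one thing to learn, but not how to learn it. Randomized forecasters can pass countably many calibration checks on every string (Lehrer, 2001; Sandroni, Smorodinsky, & Vohra, 2003), but we will see that this very property prevents convergence on some collectives. The leading strategies of Vovk (2006) approach every good strategy in mean square, which permits infinitely many large errors. We know of no earlier learner which converges on every collective.

The article is organized as follows. After defining collectives for a general law of errors, we show that only meager laws can support learning. We then show why compression, and every test resembling it, is inadequate. Next we give the algorithm, and deduce that meagerness is also sufficient. Two examples mark the limits of the result. Finally, we extend the algorithm to arbitrary probabilities.

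## 2. Formalizing the problem

We keep Koppel's notation. Strings are binary, $S_n$ is the $n$th bit of $S$, and $S^n$ consists of its first $n$ bits.

A *non-deterministic bit generator* (NDBG) is a total computable function $f$ from finite strings to $\{0,1,c\}$. Together with an infinite *decision string* $D$ it produces an infinite string $y=F(D)$. If $f(y^n)$ is a bit, then $y_{n+1}$ is that bit. If $f(y^n)=c$, then $y_{n+1}$ is the next unused bit of $D$, and we say that $f$ *tosses*. For a finite string $x$, the string $F(x)$ is produced in the same way until a toss is called for and $x$ is exhausted. This may never happen, so $F(x)$ may be infinite.

**Definition.** An *effective list* is a sequence $h_1,h_2,\ldots$ of NDBGs such that $h_i(S)$ is computable from $i$ and $S$.

This covers Koppel's $g$-bounded generators, whose programs print $n$ bits within $g(n)$ steps for a given computable $g$. Indeed, given a program and a string $S$, run the program for $g(|S|+1)$ steps on all decision strings of that length. Answer $b$ if $Sb$ is the only one-bit extension of $S$ that begins an output, and answer $c$ otherwise. For a $g$-bounded generator this recovers $f(S)$ on every string which $f$ can produce.

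Our lower bounds use only the class $\mathcal P$ of polynomial-time NDBGs, which is contained in an effective list. It includes the *pure coin*, which always answers $c$. It also includes, for each finite $S$, a generator $f_S$ which never tosses and produces $S111\ldots$.

We now formalize the observers.

**Definition.** A *rule* is a partial function $r$ from finite strings to $\{0,1,c\}$. It is applied to an infinite string $D$ by evaluating $r(D^0),r(D^1),\ldots$ for as long as these are defined. A value $r(D^n)\ne c$ is a *guess* at $D_{n+1}$. The *record* $r[D]$ is the finite or infinite string whose $j$th bit is 1 if the $j$th guess is wrong and 0 if it is right.

A rule which only ever guesses 1 is a *selection rule*. It *selects* the positions at which it guesses.

**Definition.** A *law* is a set $L$ of infinite strings which is closed under changing finitely many bits. For a family $\mathcal R$ of rules, $D$ is an *$(L,\mathcal R)$-collective* if, for every $r\in\mathcal R$, the record $r[D]$ is finite or lies in $L$. If $\mathcal R$ consists of all partially computable rules, we say simply *$L$-collective*.

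Two kinds of law are of particular interest.

1. Let $L$ consist of the strings in which 1 has limiting frequency $1/2$. We call the $L$-collectives *stochastic*. By treating a rule's guesses of 0 and of 1 separately, one sees that it suffices to consider selection rules. So these are exactly the Mises–Wald–Church stochastic strings. Admitting only total computable rules gives the larger class of *Church stochastic* strings (Church, 1940).

2. A *rate* is a non-decreasing unbounded function $\rho:\mathbb N\to\mathbb N$. Let $L_\rho$ consist of the strings $x$ for which
$$\rho(N)-(x_1+\cdots+x_N)$$
is bounded above. The bound may depend on $x$, so different rules may have runs of luck of unrelated lengths.

For $\rho(N)=\lfloor\sqrt N\rfloor$, every stochastic string is an $L_\rho$-collective. So, with probability 1, is the output of a coin of any bias strictly between 0 and 1.

## 3. Learning

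**Definition.** A *learner* is a function $A$ from finite strings to $\{0,1,c\}$. It *learns $f$ with $D$* if, for $y=F(D)$, we have $A(y^n)=f(y^n)$ for all sufficiently large $n$. A learner need not be computable unless we call it an algorithm.

Our question is which laws allow one learner to succeed with all collectives. The answer is topological. Recall that a set of infinite strings is *nowhere dense* if every finite string has a finite extension with no continuation in the set. A countable union of such sets is *meager*, and the complement of a meager set is *comeager*.

We use the topological zero-one law: a set which has the Baire property and is closed under finite changes is either meager or comeager (Oxtoby, 1980, Chapter 21). Every Borel set has the Baire property.

**Theorem 1.** *Let $L$ be a comeager law and let $\mathcal R$ be any countable family of rules. Then no learner learns every member of $\mathcal P$ with every $(L,\mathcal R)$-collective.*

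*Proof.* We first show that the collectives are comeager. It suffices to show, for a rule $r$ and a nowhere dense set $C$, that the set of $D$ with $r[D]\in C$ is nowhere dense.

Given a finite string $S$, let $u$ be the record of $r$ on the bits of $S$. Choose $v$ so that $uv$ has no continuation in $C$. If $r$ makes no further guess on any continuation of $S$, we are done. Otherwise extend $S$ up to a next guess, and choose the guessed bit so that the record receives the next bit of $v$. After at most $|v|$ such steps we reach a string none of whose continuations has its record in $C$.

Now suppose that $A$ succeeds with all collectives. Collectives exist, so $A$ learns each $f_S$. Hence every finite string has arbitrarily long extensions on which $A$ answers 1. The set of $D$ along which $A$ answers 1 infinitely often is therefore comeager, and it contains a collective. With that collective, $A$ fails to learn the pure coin. QED

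For example, it is not enough to know that the error frequency of every rule which guesses infinitely often has $1/2$ as a limit point.

For the converse we need a standard description of meager sets (see Bartoszyński & Judah, 1995, Section 2.2). Given non-empty finite strings $w_1,w_2,\ldots$, cut each infinite string into consecutive blocks of lengths $|w_1|,|w_2|,\ldots$. Say that the sequence $(w_k)$ *excludes* $L$ if, for each $x\in L$, the $k$th block of $x$ equals $w_k$ for only finitely many $k$.

Every meager $L$ is excluded by some sequence. To see this, cover $L$ by nowhere dense sets $C_1\subseteq C_2\subseteq\cdots$. Choose $w_k$ so that $uw_k$ has no continuation in $C_k$ for any $u$ of length $|w_1\cdots w_{k-1}|$. This can be done by lengthening $w_k$ once for each $u$.

**Definition.** A law is *effectively meager* if some computable sequence excludes it.

## 4. Compression

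Koppel's criterion accepts the pure coin as an explanation of $y$ when the deficiency $d(S)=|S|-H(S)$ stays bounded along $y$, where $H$ is a program-length complexity. Because of examples like Ville's, this criterion rejects some stochastic strings. One might hope to repair it with a more lenient $d$, which ignores statistical anomalies and reacts, as slowly as we please, only to exceptionless regularities. We show that no such repair is possible.

**Definition.** An infinite string $y$ is *patterned* if $y_n=1$ for all $n$ in some infinite set whose membership problem is decidable in time polynomial in $n$.

No stochastic string is patterned.

**Theorem 2.** *Let $d$ be any real-valued function on finite strings, computable or not. If $d$ is unbounded above along every patterned string, then it is unbounded above along some stochastic string.*

The construction diagonalizes against more and more rules, prolonging each stage until $d$ reacts. Bienvenu, Delle Rose, and Steifer (2021) use this outline to separate probabilistic from deterministic gamblers. The additional difficulty here is that each stage must carry a polynomial-time pattern while the rules are trying to select it.

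*Proof.* Let $R_1,R_2,\ldots$ be the partially computable selection rules. We write $y$ bit by bit, in stages $k=1,2,\ldots$. Stage $k$ ends as soon as it has written at least one bit and the string written so far has $d\ge k$. Each position is either *forced* or *free*.

*Forced positions.* During stage $k$, let $T(n)$ be $n+1$ plus the number of steps used by $R_1,\ldots,R_k$ on $y^0,\ldots,y^n$. A rule is charged only for the prefixes preceding the first one on which it diverges. Thus $T$ is finite and strictly increasing.

For each $I\subseteq\{1,\ldots,k\}$ the stage keeps a set $X_I$ of positions, initially empty. Before writing $y_{n+1}$, we put $T(n)$ into $X_I$ if every $R_i$ with $i\in I$ has selected at least
$$16^k(|X_I|+1)^2$$
of the first $n$ positions. Position $n+1$ is forced if it lies in $X_I$ for some $I$ which contains every $i\le k$ such that $R_i$ selects $n+1$. Forced positions receive the bit 1.

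*Free positions.* For $i,j\le k$ and $s=\pm1$, let
$$M_{i,j,s}=\prod_m\bigl(1+s2^{-j}(2y_m-1)\bigr),$$
where $m$ ranges over the free positions selected by $R_i$ since the start of stage $\max(i,j)$. Let
$$\Phi=\sum_{i,j\le k}\ \sum_{s=\pm1}2^{-i-j}M_{i,j,s}.$$
At a free position the two possible bits change $\Phi$ by opposite amounts. We write the least bit which does not increase it. Thus $\Phi$ increases only when a new stage introduces new terms, and so $\Phi\le2$ always.

*Every stage ends.* Suppose that stage $k$ runs forever, producing $y$. Let $I$ consist of those $i\le k$ for which $R_i$ selects infinitely many positions of $y$. Then $X_I$ is infinite. The other rules among $R_1,\ldots,R_k$ eventually stop selecting, so all but finitely many members of $X_I$ are forced.

Moreover, $X_I$ is decidable in polynomial time. Build into a program the state at the start of the stage, and the first prefix of $y$, if any, on which each of $R_1,\ldots,R_k$ diverges. To decide whether $m\in X_I$, rerun the stage until the count defining $T$ exceeds $m$. This involves at most $m$ positions, at most $m$ steps of the rules, and arithmetic on a fixed number of rationals with $O(m)$ digits.

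Hence $y$ is patterned. So $d$ is unbounded above along $y$ and the stage ends, which is a contradiction. It follows that $d$ is unbounded above along the string which we actually construct.

*The string is stochastic.* Suppose that $R_i$ selects infinitely many positions, and consider the first $N$ of them. One which is forced in a stage $k\ge i$ lies in some $X_I$ with $i\in I$. If it is the $t$th member of $X_I$, then $R_i$ selected at least $16^kt^2$ earlier positions, so $t\le4^{-k}\sqrt N$. Apart from the finitely many positions in stages before $i$, the number of forced positions among the $N$ is therefore at most
$$\sum_{k\ge1}2^k4^{-k}\sqrt N=\sqrt N.$$

Fix $j$. All but $\sqrt N+O(1)$ of the $N$ positions contribute factors to $M_{i,j,s}$. Let $e$ be the number of ones minus the number of zeros at the contributing positions. Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, we have
$$s2^{-j}e-4^{-j}N\le\ln M_{i,j,s}\le(i+j+1)\ln2$$
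for both signs $s$. Thus $|e|\le2^{-j}N+O(1)$. As $j$ is arbitrary, the frequency of ones among the selected bits tends to $1/2$. QED

**Corollary.** *Suppose that a learner, possibly randomized, gives infinitely many answers other than $c$ on each patterned string, with probability 1. Then there is a stochastic $D$ with which, with probability 1, it fails to learn the pure coin.*

*Proof.* Let $d(S)$ be the largest $j\le|S|$ such that, with probability at least $1-2^{-j}$, the learner gives at least $j$ answers other than $c$ while reading $S$. Then $d$ is unbounded along a string exactly when the learner almost surely gives infinitely many such answers on it. Apply Theorem 2. QED

## 5. The algorithm

By the Corollary, a successful learner must ignore some perfect patterns forever. Yet it may not ignore one which a listed generator has inserted into a collective. We now show that these demands are compatible.

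**Theorem 3.** *Let $h_1,h_2,\ldots$ be an effective list and let $\rho$ be a rate. There are a countable family $\mathcal R$ of rules and a function $B$ from finite strings to indices with the following property. If $f$ is in the list, $D$ is an $(L_\rho,\mathcal R)$-collective, and $y=F(D)$, then $B(y^n)$ converges to an index $i$ such that $h_i(y^n)=f(y^n)$ for all sufficiently large $n$.*

*If $\rho$ is computable, then $B$ is computable and the rules in $\mathcal R$ are partially computable.*

**Main Theorem.**

*(a) For every effective list and every effectively meager law $L$, there is an algorithm which learns each member of the list with each $L$-collective. In particular, there is one which learns each member with each stochastic string.*

*(b) Let $L$ be a law with the Baire property. Then $L$ is meager if and only if there are a countable family $\mathcal R$ of rules and a learner, neither required to be computable, such that the learner learns each member of $\mathcal P$ with each $(L,\mathcal R)$-collective.*

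*Proof of Main Theorem from Theorems 1 and 3.* Suppose that $(w_k)$ excludes $L$. Let $W=w_1w_2\cdots$, and let $\rho(N)$ be the number of blocks contained in the first $N$ positions.

For a rule $r$, let $r^*$ be the rule which guesses at the same positions but reverses the $j$th guess whenever $W_j=1$. Then $r[D]$ is the bitwise sum modulo 2 of $r^*[D]$ and $W$. If $r^*[D]\in L$, then $r[D]$ has a 1 in all but finitely many blocks, and so $r[D]\in L_\rho$.

Take $\mathcal R$ and $B$ from Theorem 3, and put $\mathcal R^*=\{r^*:r\in\mathcal R\}$. Every $(L,\mathcal R^*)$-collective is an $(L_\rho,\mathcal R)$-collective. Hence $A(S)=h_{B(S)}(S)$ learns each listed generator with each $(L,\mathcal R^*)$-collective. If $(w_k)$ is computable, then $A$ is an algorithm and the rules $r^*$ are partially computable. This proves (a) and one direction of (b). The law of limiting frequency $1/2$ is covered because it is excluded by taking $w_k$ to consist of $2^k$ zeros.

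If $L$ has the Baire property and is not meager, then it is comeager and Theorem 1 applies. QED

It remains to give the algorithm for Theorem 3. We keep the hypotheses in a queue, and send a hypothesis to the back whenever it shows a new sign of failure. That much is an old device in inductive inference (compare Blum & Blum, 1975). The essential point is that **each hypothesis may be challenged only by the one directly behind it**.

At time $n$, when $y^n$ has been read, the *queue* is an ordering of the indices $1,\ldots,n+1$. Each index has a *score*, to be specified below. On reading $y_{n+1}$ we do the following.

1. Update the scores.
2. *Demote* every index whose score exceeds the number of its previous demotions. The demoted indices move behind the others, and the order within each group is kept.
3. Append the index $n+2$.

**Claim.** *However the scores are defined, suppose that the score of an index $a$ is bounded above. Then there are indices $i_1,\ldots,i_m$, with $i_m=a$, which from some time on occupy the first $m$ places in that order. All of their scores are bounded above.*

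*Proof of Claim.* An index is demoted finitely often exactly when its score is bounded above. Once $a$ is in the queue and is never to be demoted again, no index moves ahead of it. Each later demotion of an index ahead of $a$ shrinks the finite set of such indices. So these demotions eventually cease. QED

*Proof of Theorem 3.* For each $i$ we define a rule $q_i$, the *challenge* to $i$. If at time $n$ the index $i$ is directly followed in the queue by $i'$, and $h_i(y^n)=c$, let
$$q_i(y^n)=h_{i'}(y^n).$$
In all other cases let $q_i(y^n)=c$.

Let $G_i$ be the number of guesses which $q_i$ has made at bits already read, and let $E_i$ be the number of these which were wrong. Let $Z_i$ be the number of times that $h_i$ has predicted a bit wrongly since $i$ entered the queue. The score of $i$ is
$$Z_i+\max\{0,\ \rho(G_i)-E_i\}.$$
Finally, $B(y^n)$ is the first index in the queue.

This is a recursion on $n$, and it defines $B$ and the $q_i$ on all finite strings. They are computable if $\rho$ is.

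Write $F_a$ for the sequence-function $F$ of the generator $h_a$. Let $\mathcal R$ consist of the rules
$$x\mapsto q_a(F_a(x))\qquad\text{and}\qquad x\mapsto h_i(F_a(x))\qquad(a,i\ge1),$$
each undefined when $F_a(x)$ is infinite. They are partially computable if $\rho$ is computable.

Now let $f=h_a$, let $D$ be an $(L_\rho,\mathcal R)$-collective, and let $y=F(D)$. If the $(j+1)$st toss occurs at position $n+1$, then $F(D^j)=y^n$ and $D_{j+1}=y_{n+1}$. The challenge $q_a$ guesses only at tosses. So its record on $y$ equals the record of $x\mapsto q_a(F(x))$ on $D$, and $\rho(G_a)-E_a$ is bounded above. Also $Z_a=0$. The Claim therefore supplies $i_1,\ldots,i_m=a$.

We show by downward induction on $l$ that $h_{i_l}$ eventually agrees with $f$ along $y$. This is trivial for $l=m$. Assume it for $l+1$, and put $i=i_l$. The score of $i$ is bounded, so $Z_i$ is bounded and $\rho(G_i)-E_i$ is bounded above. There are three kinds of disagreement between $h_i$ and $f$.

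(i) They give opposite bits. Then $h_i$ is wrong, which happens only finitely often.

(ii) $h_i$ gives a bit and $f$ tosses. These occasions are the guesses of the rule $x\mapsto h_i(F(x))$ on $D$. Its record has only finitely many ones, so it is not in $L_\rho$. The record is therefore finite.

(iii) $h_i$ gives $c$ and $f$ gives a bit. By the induction hypothesis, from some time on these are exactly the occasions on which $q_i$ guesses, and its guesses are then right. So $E_i$ is bounded. Hence $\rho(G_i)$ is bounded, and so is $G_i$.

Each kind occurs only finitely often, which completes the induction. Since $B(y^n)$ converges to $i_1$, the theorem follows. QED

Observe that the rules used for $f$ are total if $F(x)$ is finite for every finite $x$. For such generators Church stochasticity of $D$ suffices. It also suffices in Koppel's example of a language, where $f(S)$ depends only on $|S|$. There either every $F(x)$ is finite, or $f$ tosses only finitely often and all the records used are finite.

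## 6. Examples

Theorem 3 supplies the algorithm with a rate, and in general it uses partial rules. The following examples show that neither feature can be removed.

**Example 1.** *For every algorithm $A$ there are a computable rate $\rho$, an $L_\rho$-collective $D$, and an $f\in\mathcal P$ such that $A$ does not learn $f$ with $D$.*

If $A$ fails on some $f_S$, take $\rho(N)=\lfloor\sqrt N\rfloor$ and any stochastic $D$. Otherwise we can compute $0=n_0<n_1<\cdots$ with the following property: for every $S$ of length $n_k$, $A$ answers 1 on $S$ followed by some number of ones smaller than $n_{k+1}-n_k$.

Let $r_1,r_2,\ldots$ be the partially computable rules. Order the pairs $(i,j)$ with $1\le i\le j$ first by $j$ and then by $i$. We define $D$ bit by bit. A pair $(i,j)$ *requests* a position if

- it has not yet been served,
- $r_i$ guesses at that position, and
- $r_i$ has already made at least $n_{4^j}$ guesses.

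We *serve* the first requesting pair by making its rule's guess wrong. If there is no request we write 1.

Each pair is served at most once, and at most $j^2$ pairs come no later than $(i,j)$. So by the time $r_i$ has made $n_{4^j}+j^2$ guesses, the pairs $(i,i),\ldots,(i,j)$ have all been served. Let $\rho(N)$ be the largest $j\ge1$ with $n_{4^j}+j^2\le N$, or 0 if there is none. This is a computable rate, and $r_i$ makes at least $\rho(N)-i$ errors in its first $N$ guesses. Thus $D$ is an $L_\rho$-collective.

Within the first $n_{4^j}$ positions, only pairs with second coordinate less than $j$ are served. So at least $4^j-j^2$ of the first $4^j$ intervals $(n_k,n_{k+1}]$ contain only ones. Hence $A$ answers 1 infinitely often along $D$, and it fails to learn the pure coin.

**Example 2.** *There are a computably random $D$ and generators $f,f'\in\mathcal P$ such that $F(D)=F'(D)$, while $f$ and $f'$ disagree infinitely often along this string. Hence no learner learns both with $D$.*

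Suppose first that some partially computable rule $r$ guesses infinitely often on $D$ and is never wrong. (Tadaki (2014) studies this kind of predictability.) Both generators work in rounds. At the start of a round, let $x$ be the string of tosses so far. The generator simulates the computation of $r(x)$ and writes a 0 for each step.

- If $r(x)=c$, both generators then toss once.
- If $r(x)$ is a bit $b$, then $f$ tosses and writes $b$ afterwards, while $f'$ writes $b$ and tosses afterwards.

Each simulated step is paid for by a written bit, so both generators can replay their histories in polynomial time. With the decision string $D$, both write $bb$ in each round of the second kind. So they produce the same string, and they disagree in each such round.

It remains to find a computably random $D$ which admits such a rule. This construction is standard (compare Nies, Stephan, & Terwijn, 2005), and we include it for completeness. A *martingale* is here a function $M$ from finite strings to positive rationals with $2M(S)=M(S0)+M(S1)$. A string is computably random if and only if no total computable martingale tends to infinity along it (Downey & Hirschfeldt, 2010, Chapter 7).

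Let $M_1,M_2,\ldots$ be an effective enumeration of the partially computable rational-valued functions. Put $t_k=1$ if $M_k$ is a total martingale, and $t_k=0$ otherwise. Begin with the empty string $u_1$ and the martingale $\Phi_1=1$.

Suppose that $\Phi_k(u_k)<2$. At every greater length, a fraction at least $1-\Phi_k(u_k)/2$ of the extensions of $u_k$ have $\Phi_k<2$. Let $v_0,v_1$ be the first two such extensions at the least length where there are two. Let $u_{k+1}$ be $v_{t_k}$ followed by the least bit which does not increase $\Phi_k$. If $t_k=0$, let $\Phi_{k+1}=\Phi_k$. Otherwise let
$$\Phi_{k+1}=\Phi_k+\frac{2-\Phi_k(u_{k+1})}{2M_k(u_{k+1})}\,M_k.$$
In both cases $\Phi_{k+1}(u_{k+1})<2$.

Let $D$ be the limit of the $u_k$. Every total computable martingale is bounded on the strings $u_k$, so $D$ is computably random. On the other hand, a partially computable rule can replay the construction along $D$. It learns $t_k$ by seeing which of $v_0,v_1$ occurs, and it then guesses the last bit of $u_{k+1}$ correctly.

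Example 2 and the Main Theorem together settle the question for the following standard notions, by the known implications among them (Downey & Hirschfeldt, 2010, Chapter 7).

| Assumption on $D$ | Can $\mathcal P$ be learned with every such $D$? |
|---|---|
| Martin-Löf, Kolmogorov–Loveland, or partial computable randomness | Yes |
| Kolmogorov–Loveland or Mises–Wald–Church stochasticity | Yes |
| Computable randomness, Schnorr randomness, or Church stochasticity | No |

## 7. Arbitrary probabilities

Koppel remarks that exact learning should not be expected when a generator may assign any probability to the next bit. We show that convergence to the right probabilities is possible, again under a frequency assumption alone.

A *forecaster* is a total computable function from finite strings to the rationals in $[0,1]$. Effective lists are defined as before. The next definition is that of Dawid (1985).

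**Definition.** A forecaster $f$ is *calibrated on $y$* if, for every total computable selection rule which selects infinitely many positions of $y$, the average of $y_{n+1}-f(y^n)$ over the first $N$ selected positions $n+1$ tends to 0.

**Theorem 4.** *For every effective list of forecasters there is a forecaster $A$ such that, whenever a member $f$ of the list is calibrated on a string $y$,*
$$A(y^n)-f(y^n)\longrightarrow0.$$
*In particular, $A$ is calibrated on every string on which some member of the list is calibrated.*

*Proof.* Let the list be $h_1,h_2,\ldots$. We first fix a rational $\varepsilon>0$ and construct a forecaster $A_\varepsilon$ which is eventually within $\varepsilon$ of $f$. Put $t_i=\varepsilon2^{-i-1}$.

We use the queue of Section 5. Suppose that at time $n$ it is $i_1,\ldots,i_{n+1}$. Give place $l$ the radius
$$\delta_l=2(t_{i_l}+t_{i_{l+1}}+\cdots+t_{i_{n+1}})\le\varepsilon.$$
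A forecast is now passed from the back of the queue to the front. Start with $p_{n+2}=1/2$. For $l=n+1,\ldots,1$, let $p_l$ be the point of
$$[\,h_{i_l}(y^n)-\delta_l,\ h_{i_l}(y^n)+\delta_l\,]$$
nearest to $p_{l+1}$. All these points lie in $[0,1]$. Put $A_\varepsilon(y^n)=p_1$.

Say that $i_l$ *lowers* the forecast if $p_l<p_{l+1}$, and *raises* it if $p_l>p_{l+1}$. The score of $i$ is $\max(U_i,V_i)$, where
$$U_i=\sum_{i\text{ lowered at time }n}\bigl(y_{n+1}-h_i(y^n)-t_i\bigr),\qquad V_i=\sum_{i\text{ raised at time }n}\bigl(h_i(y^n)-y_{n+1}-t_i\bigr).$$
Whether $i$ lowers at time $n$ is computable from $y^n$, so these times define a total computable selection rule. The same holds for raising.

Let $f=h_a$ be calibrated on $y$. Each of $U_a,V_a$ either has finitely many terms, or equals $-t_aN+o(N)$ after $N$ terms. So the score of $a$ is bounded above, and the Claim supplies $i_1,\ldots,i_m=a$. At all large times $|p_m-f(y^n)|\le\delta_m$.

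We show by downward induction on $l\le m$ that eventually $p_l=p_m$. Assume this for $l+1$, and put $i=i_l$. If $i$ lowers at a large time $n$, then
$$f(y^n)+\delta_m\ \ge\ p_m\ =\ p_{l+1}\ >\ h_i(y^n)+\delta_l\ \ge\ h_i(y^n)+\delta_m+2t_i.$$
So the term added to $U_i$ exceeds $y_{n+1}-f(y^n)+t_i$. If $i$ lowered infinitely often, the calibration of $f$ would give $U_i\ge t_iN-o(N)$ after $N$ terms. This contradicts the bound on the score of $i$. In the same way, using $V_i$, the index $i$ raises only finitely often. This completes the induction. Hence $|A_\varepsilon(y^n)-f(y^n)|\le\varepsilon$ for all large $n$.

The construction is uniform in $\varepsilon$. For a finite string $S$, let $J_k$ be the closed interval of radius $2^{-k}$ about $A_{2^{-k}}(S)$. To compute $A(S)$, start from $1/2$ and move to the nearest point of $J_k$, successively for $k=|S|,\ldots,1$.

Fix $K$. For $S=y^n$ with $n$ large, all of $J_1,\ldots,J_K$ contain $f(y^n)$. After the move to $J_K$ we are within $2^{1-K}$ of $f(y^n)$, and the remaining moves cannot increase that distance. QED

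Two limits of this theorem should be noted. First, the list cannot be replaced by the class of all computable forecasters. As in Oakes (1985), for any forecaster $A$ there is a computable $y$ with $|A(y^n)-y_{n+1}|\ge1/2$ for all $n$. The forecaster which announces the bits of $y$ is calibrated on it.

Second, a forecaster which is calibrated on every string cannot replace $A$. Suppose that a randomized forecaster is, on every string, almost surely calibrated along each polynomial-time set of positions. On each patterned string its forecasts almost surely exceed $3/4$ infinitely often. By the Corollary to Theorem 2, the same happens on some stochastic string, although the constant $1/2$ is calibrated there.

## 8. Conclusion

The results suggest three observations about learning from a source which hides its guesses.

*The guesses need not be incompressible.* It is enough that every partially computable observer keeps making errors at a known computable rate.

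*A learner must be willing to ignore some evidence.* Any learner which reacts to every perfect polynomial-time pattern is deceived by some collective. The queue avoids this by letting each hypothesis face a single challenge, whose content changes with time. False challengers can shield a false hypothesis for a while, but not after the true hypothesis has settled between it and them.

*Dawid's probabilities can be found as well as defined.* If an effective list contains a calibrated forecaster, one deterministic algorithm recovers its forecasts in the limit.

We have made no attempt to control the time of convergence. Also, the proof of Theorem 2 depends on knowing which rules select a position before its bit is written, and this is not known for rules which read the positions out of order. We have not settled the following question.

**Problem:** Does Theorem 2 remain true with Kolmogorov–Loveland stochastic strings in place of Mises–Wald–Church stochastic strings?
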